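# The minimax property of M-estimators for continuous martingales and in a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the maximizer of a criterion process with all other estimators that take values in the same parameter set. The loss is the regret, that is, the deficit in the true criterion, and the signal is unrestricted. In the Gaussian white noise model we prove that, for every criterion that is affine in the signal and has a finite supremum, the M-estimator is minimax up to the factor 3.676…. For any countable family of continuous semimartingales whose law is known only up to equivalence, the factor is 2. Both constants are best possible, and no entropy, convexity or curvature condition is needed. In the white noise model we also determine the minimax regret up to universal constants, in expectation and at every confidence level of at least 3/4, and we give a local version.

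*AMS 2020 subject classifications:* 62C20, 62G05, 60G15, 60G44.

*Keywords and phrases.* M-estimator, minimax regret, martingale, maximal inequality, misspecification.

## 1 Introduction and preliminaries

Suppose that we observe
$$dX_t=f(t)dt+\sigma dW_t,\qquad t\in[0,1],\quad \sigma=n^{-1/2},$$
where the signal $f\in H=L^2[0,1]$ is unknown, and write $P_f$ for the law of $X$. A *criterion* consists of a set $\Theta$ and two mappings $\alpha:\Theta\to H$ and $\beta:\Theta\to\mathbb R$. It defines
$$M_f(\theta)=\langle\alpha(\theta),f\rangle+\beta(\theta),\qquad M^n(\theta)=\int_0^1\alpha(t;\theta)dX_t+\beta(\theta).$$

Nishiyama (1997) derived rates of convergence for the maximizer of $M^n$ from a maximal inequality for continuous martingales, under entropy and curvature conditions. He also pointed to diffusion-type processes as a further field of application. Such results are upper bounds for one estimator. They leave open whether another estimator could do much better, and whether the supremum controlled by the maximal inequality belongs to the problem or only to the proof. We answer these questions for the regret.

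Our only standing assumption is that
$$\Phi(f)=\sup_{\theta\in\Theta}M_f(\theta)<\infty\qquad\forall f\in H.$$
The *regret* of $\theta$ is $L_f(\theta)=\Phi(f)-M_f(\theta)$. An *estimator* $\widetilde\theta$ takes values in $\Theta$ and may be randomized. Its maximal regret and the minimax regret are
$$R_n(\widetilde\theta)=\sup_{f\in H}E_fL_f(\widetilde\theta),\qquad R_n^*=\inf_{\widetilde\theta}R_n(\widetilde\theta).$$
For $\eta\ge0$, an *$\eta$-M-estimator* $\widehat\theta$ is one that satisfies $M^n(\widehat\theta)\ge\sup_\theta M^n(\theta)-\eta$ almost surely.

**Example 1. Location problems.** With $\alpha(\theta)=\mathbf 1_{[0,\theta]}$ and $\beta=0$, one looks for the peak of $F(t)=\int_0^tf(s)ds$, and the regret is $\max F-F(\theta)$. Nishiyama's steepest interval and jump point problems correspond to other choices of $\alpha$.

**Example 2. Sieved and penalized MLE.** Let $\Theta\subset H$, $\alpha(\theta)=\theta$ and $\beta(\theta)=-\frac12\|\theta\|^2-\mathrm{pen}(\theta)$, where $\mathrm{pen}\ge0$. The regret is the excess of $\frac12\|\theta-f\|^2+\mathrm{pen}(\theta)$ over its infimum. It is thus the remainder in an oracle inequality with leading constant one.

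**Example 3. Selection.** For finite $\Theta$, the problem is to choose the best of several alternatives from Gaussian measurements with known covariance and known costs.

Put
$$\tau=\sqrt{\frac{1+\sqrt5}2},\qquad \kappa=\frac1{\tau-1}=3.676\ldots,\qquad 
\Delta_n=\sup_{f\in H}E\sup_\theta\Big\{\sigma\int_0^1\alpha(t;\theta)dW_t-L_f(\theta)\Big\}.$$
Expected suprema of this form are what a maximal inequality, combined with peeling, is used to bound.

**Theorem 1.1** *For every $n$, the following hold.*

(i) *For every criterion, $\frac13R_n^*\le\Delta_n\le\kappa R_n^*$.*

(ii) *If $R_n^*<\infty$, then $\eta$-M-estimators exist for all $\eta>0$, and every $\eta$-M-estimator satisfies*
$$R_n(\widehat\theta)\le\kappa R_n^*+5\eta .$$

(iii) *For every $\kappa'<\kappa$ there is a criterion with $0<R_n^*<\infty$ for which all $\eta$-M-estimators with $\eta\le\sigma$ have $R_n(\widehat\theta)\ge\kappa'R_n^*$.*

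We prove more than (iii): no rule that first estimates $f$, without reference to the criterion, and then maximizes the estimated criterion has a smaller universal constant than $\kappa$.

The second result concerns general continuous martingales. Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\mu)$ be a stochastic basis satisfying the usual conditions, with $\mathcal F=\mathcal F_1$. The observation is $\omega\in\Omega$, and the model $\mathcal P$ consists of all probability measures equivalent to $\mu$. Let $\Theta$ be countable. For each $\theta$, let $X^\theta$ be a continuous semimartingale with $X_0^\theta=0$, and let $\beta(\theta)$ be a random variable. Under $P\in\mathcal P$ we have the canonical decomposition $X^\theta=B^{P,\theta}+N^{P,\theta}$ into a process of finite variation and a local martingale. Set
$$M(\theta)=X_1^\theta+\beta(\theta),\qquad M_P(\theta)=B_1^{P,\theta}+\beta(\theta),\qquad L_P(\theta)=\sup_\vartheta M_P(\vartheta)-M_P(\theta).$$
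We write $R(\widetilde\theta)=\sup_{P\in\mathcal P}E_PL_P(\widetilde\theta)$, and $\eta$-M-estimators now maximize $M$ up to $\eta$.

**Example 4. Diffusion-type processes.** Let $\mu$ be the law of $\sigma W$ on path space, and let $X^\theta=\int_0^\cdot\alpha(t,X;\theta)dX_t$ with $\alpha$ predictable. Then $\mathcal P$ consists of the laws equivalent to $\mu$ of processes $dX_t=f(t,X)dt+\sigma dW_t$ with non-anticipating drift, and $M_P(\theta)=\int_0^1\alpha(t,X;\theta)f(t,X)dt+\beta(\theta)$.

**Theorem 1.2** (i) *For every estimator $\widetilde\theta$, every $\eta$-M-estimator $\widehat\theta$ and every $x\ge0$,*
$$R(\widehat\theta)\le2R(\widetilde\theta)+2\eta,$$
$$\sup_{P\in\mathcal P}P\big(L_P(\widehat\theta)>2x+2\eta\big)\le2\sup_{P\in\mathcal P}P\big(L_P(\widetilde\theta)>x\big).$$

(ii) *If some estimator has $R(\widetilde\theta)<\infty$, then $\eta$-M-estimators exist for all $\eta>0$.*

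(iii) *The factor 2 multiplying $R(\widetilde\theta)$ cannot be reduced, even in Example 4.*

Let us compare these theorems with known results. When $f$ is assumed to lie in $\Theta$, least squares can fail to be rate optimal; see Birgé and Massart (1993) and Chatterjee (2014). For bounded convex sets the minimax rate is then given by local entropy (Neykov (2022)). Looking for a property valid for all convex sets, Chatterjee proved admissibility up to a universal constant. Chen, Guntuboyina and Zhang (2017) extended this to convex penalties, and Kur, Putterman and Rakhlin (2023) traced the suboptimality to the bias.

For the regret in random design regression over convex subgaussian classes, Lecué and Mendelson (2013) proved optimality of least squares at exponentially high confidence, for noise that is not too small. At constant confidence their lower bound matches when a Gaussian fixed point and its Sudakov analogue are comparable. The closest result to Theorem 1.1 is Theorem 13 of Liang, Rakhlin and Sridharan (2015). For squared loss, it bounds the minimax regret from below by a difference of offset Rademacher complexities at two sample sizes. Our inequality (5) is a Gaussian relative of that bound. The description of regret as a gap in Jensen's inequality for the value function appears in Abernethy, Agarwal, Bartlett and Rakhlin (2009), in the context of online learning. In the symmetric case of Example 3, optimality of the natural rule goes back to Bahadur (1950). We are not aware of an earlier comparison valid for all criteria, of the sharp constants, or of a counterpart of Theorem 1.2.

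Three restrictions should be kept in mind.

- The lower bounds concern the regret, and not a distance to the maximizer of $M_f$.
- The competitors take values in $\Theta$, so aggregates that leave $\Theta$ are not covered.
- The signal, or drift, is unrestricted. Section 4 localizes Theorem 1.1, but nothing is claimed for signals confined to a smoothness class.

Section 2 proves a maximal inequality for continuous martingales and deduces Theorem 1.2. Section 3 proves parts (i) and (ii) of Theorem 1.1 and treats confidence levels. Section 4 gives the local version, and Section 5 deals with maximum likelihood over convex classes. Part (iii) of Theorem 1.1 is proved in the Appendix.

We end with some conventions. We write $g\bullet W=\int_0^1g(t)dW_t$, and $\overline{\mathcal N}$ denotes the standard normal tail function. In the white noise model, $\Theta$ carries the $\sigma$-field generated by $(\alpha,\beta)$. We fix a countable set $\Theta^*\subset\Theta$ whose image under $(\alpha,\beta)$ is dense in that of $\Theta$. M-estimators take their values in $\Theta^*$. Suprema of Gaussian processes are taken over countable dense subsets, and do not depend on the subset except on a null set.

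## 2 Maximal inequality by reversal of the noise

We work in the setting of Theorem 1.2. Quadratic variations do not depend on $P\in\mathcal P$. Hence a bound that uses only these, such as Theorem 2.3 of Nishiyama (1997), is uniform over $\mathcal P$, which makes $\mathcal P$ the natural model for that method. In the following inequality, the entropy integral is replaced by the performance of an arbitrary estimator.

**Theorem 2.1** *Fix $P\in\mathcal P$ and write $N^\theta=N^{P,\theta}$. For an estimator $\widetilde\theta$, put*
$$S=\sup_{\theta\in\Theta}\Big\{2\big(N_1^\theta-N_1^{\widetilde\theta}\big)+M_P(\theta)-M_P(\widetilde\theta)\Big\}.$$
*Then, for every nondecreasing lower semicontinuous $\ell:[0,\infty]\to[0,\infty]$,*
$$E_P\,\ell(S)\le\sup_{P'\in\mathcal P}E_{P'}\,\ell\big(L_{P'}(\widetilde\theta)\big).$$

The proof writes $P$ as a mixture of members of $\mathcal P$ under which the noise has approximately the opposite sign.

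**Lemma 2.2** *Enlarge $(\Omega,\mathcal F,P)$ by an independent sequence $\zeta_1,\zeta_2,\ldots$ of independent standard normal variables. For every $\lambda\in\mathbb N$ there are a random vector $U$ in $\mathbb R^\lambda$ and measures $P^u\in\mathcal P$, defined for almost all $u$, with the following properties.*

(a) *$P^u$ is the conditional law of $\omega$ given $U=u$.*

(b) *For suitable jointly measurable versions of $M_{P^u}(\theta)$, and for every $\theta$,*
$$M_{P^U}(\theta)\to M_P(\theta)+2N_1^\theta\qquad\text{in probability as }\lambda\to\infty.$$

For a Wiener process, the construction below is the classical enlargement of the filtration by a Wiener integral; see Jeulin and Yor (1990). The facts from stochastic calculus that we use are in Revuz and Yor (1999).

*Proof of Lemma 2.2.* Number $\Theta$ as $1,2,\ldots$. Successive Kunita–Watanabe decompositions give mutually orthogonal continuous local martingales $Z^1,Z^2,\ldots$, null at zero, such that
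$$N^\theta=\sum_{i\le\theta}\int_0^\cdot\alpha^{\theta,i}dZ^i,\qquad\int_0^1(\alpha^{\theta,i})^2dC^i<\infty,\qquad C^i=\langle Z^i\rangle .$$
If $\Theta$ is finite, the remaining $Z^i$ are set to zero. For $i\le\lambda$ put
$$Y_t^i=\int_0^te^{-\lambda C_s^i}dZ_s^i,\qquad v_t^i=\frac{e^{-2\lambda C_t^i}}{2\lambda},$$
and define
$$p_t(u)=\prod_{i\le\lambda}(2\pi v_t^i)^{-1/2}\exp\Big(-\frac{(u_i-Y_t^i)^2}{2v_t^i}\Big).$$
Note that $d\langle Y^i\rangle=-dv^i$. By the heat equation, Itô's formula and orthogonality,
$$dp_t(u)=p_t(u)\sum_{i\le\lambda}h_t^i(u)dZ_t^i,\qquad h_t^i(u)=2\lambda e^{\lambda C_t^i}(u_i-Y_t^i).$$

Thus $p(u)$ is a strictly positive local martingale, and $E_Pp_1(u)\le p_0(u)$. Both sides have integral one in $u$, so equality holds for almost every $u$. For these $u$ define $dP^u=\{p_1(u)/p_0(u)\}dP$. Then $P^u\in\mathcal P$, and Girsanov's theorem gives the version
$$M_{P^u}(\theta)=M_P(\theta)+\sum_{i\le\theta\wedge\lambda}\int_0^1\alpha^{\theta,i}h^i(u)\,dC^i.\tag{1}$$
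Let $U_i=Y_1^i+\sqrt{v_1^i}\,\zeta_i$. The joint law of $(\omega,U)$ is
$$p_1(u)\,du\,P(d\omega)=p_0(u)\,du\,P^u(d\omega),$$
which proves (a).

For (b), fix $\theta$ and $i\le\theta$, take $\lambda\ge\theta$, and drop the indices. Put
$$\alpha_t^\lambda=\lambda\int_0^te^{-\lambda(C_t-C_s)}\alpha_s\,dC_s,\qquad A_t=2e^{\lambda C_t}\alpha_t^\lambda .$$
The process $A$ is adapted, continuous and of finite variation. Integration by parts yields
$$\begin{aligned}\int_0^1\alpha\,h(U)\,dC&=\int_0^1(U-Y_t)dA_t=\int_0^1A_t\,dY_t+A_1(U-Y_1)\\&=2\int_0^1\alpha^\lambda dZ+\frac{2\alpha_1^\lambda}{\sqrt{2\lambda}}\,\zeta .\end{aligned}\tag{2}$$

Now fix a path. Let $T$ be the right-continuous inverse of $C$, and put $a(c)=\alpha_{T(c)}$ for $0\le c<C_1$ and $a(c)=0$ otherwise. With $k_\lambda(c)=\lambda e^{-\lambda c}\mathbf 1_{\{c\ge0\}}$, the change of variable $c=C_t$ gives $\alpha_t^\lambda=(k_\lambda*a)(C_t)$ and
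$$\int_0^1(\alpha^\lambda-\alpha)^2dC+\frac{(\alpha_1^\lambda)^2}{2\lambda}=\|k_\lambda*a-a\|_{L^2(0,\infty)}^2 .$$
The right side tends to zero, because $k_\lambda$ is an approximate identity. Hence (2) converges in probability to $2\int_0^1\alpha\,dZ$. Summing over $i$ in (1) proves (b). □

*Proof of Theorem 2.1.* Take the auxiliary randomization of $\widetilde\theta$ independent of $\omega$ and the $\zeta_i$. By (a), for every $\lambda$,
$$E\,\ell\big(L_{P^U}(\widetilde\theta)\big)=\int E_{P^u}\ell\big(L_{P^u}(\widetilde\theta)\big)p_0(u)du\le\sup_{P'\in\mathcal P}E_{P'}\ell\big(L_{P'}(\widetilde\theta)\big).$$
Since $\Theta$ is countable, there is a subsequence along which (b) holds almost surely for all $\theta$ at once. The random variable $\widetilde\theta$ does not depend on $\lambda$. So along this subsequence,
$$\liminf L_{P^U}(\widetilde\theta)\ge\sup_\theta\lim\big\{M_{P^U}(\theta)-M_{P^U}(\widetilde\theta)\big\}=S.$$
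Fatou's lemma completes the proof. □

*Proof of Theorem 1.2.* Since $M(\theta)=M_P(\theta)+N_1^\theta$, the definition of $S$ gives
$$2\{M(\theta)-M(\widetilde\theta)\}+M_P(\widetilde\theta)-M_P(\theta)\le S\qquad\forall\theta\in\Theta.\tag{3}$$
Taking $\theta=\widehat\theta$, we get
$$L_P(\widehat\theta)\le L_P(\widetilde\theta)+S+2\eta .$$
Theorem 2.1, with $\ell(y)=y$ and with $\ell(y)=\mathbf 1_{\{y>x\}}$, now gives (i).

Inequality (3) also shows that $2\{\sup_\theta M(\theta)-M(\widetilde\theta)\}\le S+L_P(\widetilde\theta)$. This is almost surely finite when $R(\widetilde\theta)<\infty$. The first $\theta$ that maximizes $M$ up to $\eta$ is then an $\eta$-M-estimator, which proves (ii).

For (iii), take $\Theta=\{0,1\}$ in Example 4, with
$$X^0=0,\quad\beta(0)=0,\qquad X^1=X,\quad\beta(1)=-X_1+\varepsilon\,\mathrm{sign}(X_1).$$
Then $M(1)=\varepsilon\,\mathrm{sign}(X_1)$ and $M_P(1)=M(1)-\sigma W_1$, where $W$ is the driving Wiener process under $P$. The constant estimator $0$ has maximal regret at most $\sigma/\sqrt{2\pi}+\varepsilon$. The exact M-estimator equals $1$ when $X_1>0$ and $0$ otherwise. Under $\mu$ its regret is $(\sigma|W_1|-\varepsilon)_+$, whose mean is at least $2\sigma/\sqrt{2\pi}-\varepsilon$. Let $\varepsilon\to0$. □

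**Remark.** Continuity cannot be dropped. Let $X$ be a Poisson process of rate one under $\mu$, and take $X^0=0$, $\beta(0)=0$, $X^1=-KX$ and $\beta(1)=1$, with $K>1$. The compensator of $X$ is always nonnegative, so the constant estimator $0$ has regret at most one. The M-estimator has expected regret $e^{-1}(K-1)$ under $\mu$.

## 3 Minimax regret in the white noise model

The drifts used in Section 2 depend on the path, so a different prior is needed when $f$ is deterministic.

The function $\Phi$ is convex, lower semicontinuous and finite on $H$. It is therefore continuous and has a subgradient $a_f$ at each $f$. For $z\in H$ and $s\ge0$ define
$$\begin{aligned}\psi_f(z)&=\Phi(f+\sigma z)-\Phi(f)-\sigma\langle a_f,z\rangle=\sup_\theta\{\sigma\langle\alpha(\theta)-a_f,z\rangle-L_f(\theta)\},\\ \Psi_f(s)&=\sup_\theta\{s\sigma(\alpha(\theta)-a_f)\bullet W-L_f(\theta)\},\\ \Delta_f(s)&=E\Psi_f(s).\end{aligned}$$
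The function $\psi_f$ is convex and nonnegative, and $\psi_f(0)=0$. Since $a_f\bullet W$ is centered, $\Delta_n=\sup_f\Delta_f(1)$.

We also need the modulus
$$\omega_n(t)=\sup\{\Phi(f+h)+\Phi(f-h)-2\Phi(f):f\in H,\ \|h\|\le t\sigma\}.$$
A second difference with step $jh$ is a sum of $j^2$ second differences with step $h$. Hence $\omega_n(jt)\le j^2\omega_n(t)$ for $j\in\mathbb N$.

Fix an orthonormal basis $(e_i)$ of $H$. Let $H_k$ be the span of $e_1,\ldots,e_k$, and put $\xi_k=\sum_{i\le k}(e_i\bullet W)e_i$. The proof of Theorem 1.1 rests on four lemmas.

**Lemma 3.1** *We have $\psi_f(s\xi_k)\le E[\Psi_f(s)\mid\xi_k]$ and $E\psi_f(s\xi_k)\to\Delta_f(s)$ as $k\to\infty$. If $\Delta_f(s)<\infty$, then $\psi_f(s\xi_k)\to\Psi_f(s)$ almost surely, and in particular $\Psi_f(s)\ge0$.*

*Proof.* For $g\in H$, the variables $\langle g,\xi_k\rangle=E[g\bullet W\mid\xi_k]$ converge almost surely to $g\bullet W$. This gives the first inequality and also $\liminf_k\psi_f(s\xi_k)\ge\Psi_f(s)$. The other assertions follow from Fatou's lemma and the martingale convergence theorem. □

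**Lemma 3.2** *Under $P_f$, every $\eta$-M-estimator satisfies, for $s>1$,*
$$(s-1)L_f(\widehat\theta)\le\Psi_f(s)-s\Psi_f(1)+s\eta .$$

*Proof.* Let $L=L_f(\widehat\theta)$, and let $N$ be the value of $\sigma(\alpha(\theta)-a_f)\bullet W$ at $\theta=\widehat\theta$. Then $N-L\ge\Psi_f(1)-\eta$ and $sN-L\le\Psi_f(s)$. Eliminate $N$. □

The next two lemmas use the fact that $M_f(\theta)$ is affine in $f$, which gives
$$L_{f+h}(\theta)+L_{f-h}(\theta)\ge\Phi(f+h)+\Phi(f-h)-2\Phi(f)\qquad\forall\theta\in\Theta.\tag{4}$$

**Lemma 3.3** *If $0\le2x<\omega_n(t)$, then every estimator satisfies $\sup_fP_f(L_f(\widetilde\theta)>x)\ge\overline{\mathcal N}(t)$.*

*Proof.* Choose $f$ and $h$ with $\|h\|\le t\sigma$ for which the right side of (4) exceeds $2x$. The events $\{L_{f+h}(\widetilde\theta)\le x\}$ and $\{L_{f-h}(\widetilde\theta)\le x\}$ are disjoint, so they define a test between $P_{f+h}$ and $P_{f-h}$. By the Neyman–Pearson lemma, its error probabilities sum to at least $2\overline{\mathcal N}(t)$. □

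**Lemma 3.4** *Fix $f$, $k$ and an estimator. Let $\xi=\xi_k$, let $\xi'$ be a copy of $\xi$ independent of $W$, and put*
$$z^\pm=\xi\pm\xi'/\tau,\qquad f^\pm=f+\sigma z^\pm .$$
*Then $z^\pm$ has the law of $\tau\xi$. There is a single random element $\widetilde\theta$ whose conditional law given $f^\pm$ is, for each sign, the law of the estimator under $P_{f^\pm}$. It satisfies*
$$L_{f^+}(\widetilde\theta)+L_{f^-}(\widetilde\theta)\ge J:=\psi_f(z^+)+\psi_f(z^-)-2\psi_f(\xi).$$

*Proof.* The number $\tau$ solves $1+\tau^{-2}=\tau^2$, which gives the law of $z^\pm$. The vector $w^\pm=(\xi\mp\tau\xi')/\tau^2$ is standard normal in $H_k$ and is uncorrelated with $z^\pm$. Hence
$$W_t^\pm=W_t+\int_0^t(w^\pm-\xi)(s)ds$$
is a Wiener process independent of $f^\pm$.

Moreover, $z^\pm+w^\pm=\tau^2\xi$ for both signs. So the process $\int_0^\cdot f^\pm(s)ds+\sigma W^\pm$ does not depend on the sign. Apply the estimator to this process, and use (4) with centre $f+\sigma\xi$. □

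*Proof of Theorem 1.1 (i) and (ii).* Suppose that $R_n^*<\infty$. Lemma 3.3 shows that $\omega_n(1)<\infty$. Since
$$\psi_f(z)\le\psi_f(z)+\psi_f(-z)\le(1+\|z\|)^2\omega_n(1),$$
the variables $\psi_f(s\xi_k)$ have finite moments of all orders. Taking expectations in Lemma 3.4 gives
$$E\psi_f(\tau\xi_k)-E\psi_f(\xi_k)\le R_n^*.$$
By convexity, $\psi_f(\tau\xi_k)\ge\tau\psi_f(\xi_k)$, so $E\psi_f(\xi_k)\le\kappa R_n^*$. Letting $k\to\infty$, we obtain $\Delta_n\le\kappa R_n^*$ and
$$\Delta_f(\tau)-\Delta_f(1)\le R_n^*.\tag{5}$$

Whenever $\Delta_n<\infty$, the supremum of $M^n$ is almost surely finite, so $\eta$-M-estimators exist for $\eta>0$. Lemma 3.2 with $s=\tau$, together with $\kappa\tau=\kappa+1<5$, yields
$$E_fL_f(\widehat\theta)+\Delta_f(1)\le\kappa\{\Delta_f(\tau)-\Delta_f(1)\}+5\eta .\tag{6}$$
Combining (5) and (6) proves (ii).

Finally, suppose that $\Delta_n<\infty$. By Lemma 3.1, $E\Phi(g+\sigma\xi_k)\le\Phi(g)+\Delta_n$ for all $g\in H$. The vector $2\xi_k$ is distributed as a sum of four independent copies of $\xi_k$. Adding the last three copies one at a time and letting $k\to\infty$, we get
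$$\Delta_f(2)\le\Delta_f(1)+3\Delta_n.\tag{7}$$
Lemma 3.2 with $s=2$ gives $R_n^*\le3\Delta_n+2\eta$ for every $\eta>0$. This completes the proof of (i). □

We turn to confidence levels. Define the minimax quantile
$$Q_n(\delta)=\inf\Big\{x\ge0:\ \sup_{f\in H}P_f\big(L_f(\widetilde\theta)>x\big)\le\delta\ \text{ for some estimator }\widetilde\theta\Big\}.$$
The estimator here may depend on $\delta$. The M-estimator does not, yet it attains the order of $Q_n(\delta)$ for all $\delta\le1/4$.

**Theorem 3.5** *For $0<\delta\le1/4$ put $D_n(\delta)=\Delta_n+\omega_n\big(\sqrt{2\log(1/\delta)}\big)$. There is a universal constant $c>0$ such that*
$$Q_n(\delta)\ge cD_n(\delta).$$
*If $D_n(\delta)<\infty$, then every $\eta$-M-estimator satisfies*
$$\sup_{f\in H}P_f\big(L_f(\widehat\theta)>30D_n(\delta)+2\eta\big)\le\delta .$$

*Proof.* We use the Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi and Massart (2013), Theorems 3.20 and 5.6). For a standard normal vector $\xi$, these state that $\mathrm{Var}\,G(\xi)\le E\|\nabla G(\xi)\|^2$, and that $P(G(\xi)>EG(\xi)+Kt)\le e^{-t^2/2}$ if $G$ is $K$-Lipschitz.

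Regard $\psi=\psi_f$ as a function on $H_k$. At a point $z$ of differentiability, take $h$ of length $T$ in the direction of $\nabla\psi(z)$. Convexity and $\psi(z-h)\ge0$ give
$$\psi(z)+T\|\nabla\psi(z)\|\le\psi(z+h)\le2\psi(z)+\omega_n(T).$$
Therefore
$$\|\nabla\psi\|\le\{\psi+\omega_n(T)\}/T\qquad\forall T>0.\tag{8}$$
This is a finite-difference form of the self-bounding property of smooth nonnegative functions used by Srebro, Sridharan and Tewari (2010). Put $t=\sqrt{2\log(1/\delta)}$.

*Upper bound.* For $b>\omega_n(t)$, inequality (8) shows that $z\mapsto\log\{\psi(2z)+b\}$ is $(2/t)$-Lipschitz. By concentration and Jensen's inequality,
$$P\big(\psi(2\xi_k)>e^2\{\Delta_f(2)+b\}\big)\le\delta .$$
Let $k\to\infty$ and then $b\downarrow\omega_n(t)$. By Lemma 3.1 and (7), we obtain $P(\Psi_f(2)>30D_n(\delta))\le\delta$. It remains to note that $L_f(\widehat\theta)\le\Psi_f(2)+2\eta$, by Lemmas 3.1 and 3.2.

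*Lower bound.* We have $\overline{\mathcal N}(t/3)>e^{-t^2/2}=\delta$. Indeed, at $\delta=1/4$ the left side exceeds $0.28$, and the ratio of the two sides increases with $t\ge1$, because the normal hazard rate at $y\ge0$ is at most $1+y$. Lemma 3.3 therefore gives
$$Q_n(\delta)\ge\omega_n(t/3)/2\ge\omega_n(t)/18.\tag{9}$$
We may thus assume that $\omega_n$ is finite.

Fix $f$ and $k$, put $A=E\psi(\tau\xi_k)$, and suppose that $A>\omega_n(100)$. For $s\in\{1,\tau\}$, let $\varsigma$ be the standard deviation of $\psi(s\xi_k)$. The Poincaré inequality and (8) with $T=100$ give
$$\varsigma\le\frac{\tau}{100}(\varsigma+2A),$$
so $\varsigma\le0.026A$. The variable $J$ of Lemma 3.4 therefore has standard deviation at most $0.104A$, while
$$EJ\ge2(1-1/\tau)A\ge0.42A.$$
By Chebyshev's inequality, $P(J>A/5)\ge3/4$. Hence every estimator has $\sup_gP_g(L_g(\widetilde\theta)>A/10)\ge3/8>\delta$, and so $Q_n(\delta)\ge A/10$.

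In all cases, then, $A\le\max\{10Q_n(\delta),\omega_n(100)\}$. The supremum of $A$ over $f$ and $k$ is at least $\Delta_n$, and $\omega_n(100)\le10^4\omega_n(t)$. Together with (9), this proves the lower bound. □

## 4 Local minimax rates

The rates in Nishiyama (1997) depend on the shape of $M_f$ near its maximum, and can be faster than $R_n^*$. We now show that the M-estimator also competes with every estimator among signals that give nearly the same shape. For $r>0$ let
$$\mathcal U(f,r)=\Big\{g\in H:\ |L_g(\theta)-L_f(\theta)|\le\tfrac12L_f(\theta)+r\quad\forall\theta\in\Theta\Big\},$$
and let $R_n^*(f,r)$ be the minimax regret over $\mathcal U(f,r)$.

**Theorem 4.1** *Suppose that $V=E\Psi_f(4)^2<\infty$. Then, for every $r>0$ and every $\eta$-M-estimator,*
$$E_fL_f(\widehat\theta)+\Delta_f(1)\le\kappa\Big\{R_n^*(f,r)+\frac{2V}r\Big\}+5\eta$$
*and*
$$\sup_{g\in\mathcal U(f,r)}E_gL_g(\widehat\theta)\le r+\tfrac12\sqrt V+2\eta .$$

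*Proof.* In the setting of Lemma 3.4, let $Y$ be the largest of the four variables $\psi_f(\pm2z^+)$ and $\psi_f(\pm2z^-)$. Since $2\tau\le4$, Lemma 3.1 gives $EY^2\le4V$. For $z=z^\pm$ and every $\theta$,
$$L_{f+\sigma z}(\theta)-L_f(\theta)=\psi_f(z)-\sigma\langle\alpha(\theta)-a_f,z\rangle,$$
where
$$0\le\psi_f(z)\le Y/2,\qquad\sigma|\langle\alpha(\theta)-a_f,z\rangle|\le\{L_f(\theta)+Y\}/2 .$$
Thus $f^\pm\in\mathcal U(f,r)$ on the event $\{Y\le r\}$, and $J\le Y$ everywhere. For every estimator it follows that
$$2\sup_{g\in\mathcal U(f,r)}E_gL_g(\widetilde\theta)\ge EJ\mathbf 1_{\{Y\le r\}}\ge EJ-4V/r.$$
Letting $k\to\infty$ gives $\Delta_f(\tau)-\Delta_f(1)\le R_n^*(f,r)+2V/r$. The first assertion follows from (6), whose proof needs only $\Delta_f(\tau)<\infty$.

For $g\in\mathcal U(f,r)$ we have $L_g\ge L_f/2-r$, so $\Delta_g(2)\le r+\Delta_f(4)/2$. Lemma 3.2 with $s=2$ gives the second assertion. □

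Now let $d$ be a metric on $\Theta$, and let $\theta_0$ maximize $M_f$. Consider the following conditions, where $0<a<p$ and $C,C'>0$.

**(A)** $L_f(\theta)\ge Cd(\theta,\theta_0)^p$ for all $\theta\in\Theta$.

**(B)** $E\sup_{d(\theta,\theta_0)\le\delta}|(\alpha(\theta)-\alpha(\theta_0))\bullet W|\le C'\varphi(\delta)$ for all $\delta>0$, where $\delta^{-a}\varphi(\delta)$ is nonincreasing.

They follow from the hypotheses of Theorem 3.1 of Nishiyama (1997) with $\delta_0=\infty$.

**Corollary 4.2** *Assume* **(A)** *and* **(B)**. *Let $r_n^p\varphi(r_n^{-1})\le n^{1/2}$, put $\varepsilon_n=r_n^{-p}$, and let $\widehat\theta_n$ be $\eta_n$-M-estimators with $\eta_n=o(\varepsilon_n)$. Then, for every $K>0$, the maximal regret of $\widehat\theta_n$ over $\mathcal U(f,K\varepsilon_n)$ is $O(\varepsilon_n)$. If*
$$\liminf_{n\to\infty}\varepsilon_n^{-1}\big\{E_fL_f(\widehat\theta_n)+\Delta_f(1)\big\}>0,$$
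*then $R_n^*(f,K\varepsilon_n)$ is of exact order $\varepsilon_n$ for every sufficiently large fixed $K$.*

In other words, if the rate is sharp for the M-estimator at the single signal $f$, then no estimator improves on it uniformly over $\mathcal U(f,K\varepsilon_n)$.

*Proof.* Take $a_f=\alpha(\theta_0)$. By Theorem 4.1 it suffices to show that $V=O(\varepsilon_n^2)$. Let $S_j$ be $4\sigma$ times the supremum in **(B)** with $\delta=2^j/r_n$. All moments of a Gaussian seminorm are comparable (Ledoux and Talagrand (1991), Corollary 3.2), so $(ES_j^q)^{1/q}\le C_q2^{aj}\varepsilon_n$ for $q\ge2$. By **(A)**,
$$\Psi_f(4)^2\le S_0^2+\sum_{j\ge1}\big(S_j-C2^{p(j-1)}\varepsilon_n\big)_+^2 .$$
Use $(x-b)_+^2\le x^qb^{2-q}$, with $q$ so large that $q(p-a)>2p$. The expectations are then bounded by $\varepsilon_n^2$ times the terms of a convergent geometric series. □

**Example: Peak point.** In Example 1, suppose that for some $p>1/2$,
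$$C|\theta-\theta_0|^p\le F(\theta_0)-F(\theta)\le C''|\theta-\theta_0|^p\qquad\forall\theta\in[0,1].$$
Then **(A)** and **(B)** hold with $\varphi(\delta)=\delta^{1/2}$, and we may take $r_n=n^{1/(2p-1)}$. Comparing $\theta_0$ with one point at distance $1/r_n$ gives $\Delta_f(1)\ge\varepsilon_nE(\zeta-C'')_+$ for large $n$, where $\zeta$ is standard normal. So the M-estimator, which does not use $p$, attains the local minimax order $n^{-p/(2p-1)}$ for each such $p$.

## 5 Non-parametric MLE

Theorems 1.1 and 3.5 apply to Example 2 with any class and any nonnegative penalty. For convex classes without a penalty, the answer takes a familiar form. Let $\Theta\subset H$ be nonempty, closed and convex, with diameter $D\in[0,\infty]$. Put
$$w(s)=\sup_{\theta_0\in\Theta}E\sup_{\theta\in\Theta,\ \|\theta-\theta_0\|\le s}(\theta-\theta_0)\bullet W,\qquad s_n=\inf\{s>0:w(s)\le n^{1/2}s^2\},$$
with $\inf\emptyset=\infty$. We write $\asymp$ for equivalence up to universal constants.

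**Theorem 5.1** *For the regret $L_f(\theta)=\frac12\{\|\theta-f\|^2-\mathrm{dist}(f,\Theta)^2\}$, every $n$ and every $\delta\in(0,1/4]$,*
$$R_n^*\asymp s_n^2,\qquad Q_n(\delta)\asymp s_n^2+\min\Big\{\frac{\log(1/\delta)}n,\ D\sqrt{\frac{\log(1/\delta)}n}\Big\}.$$
*When $s_n<\infty$, an $\eta$-maximizer of the criterion process attains both orders up to an additive term $5\eta$.*

Upper bounds in terms of such a fixed point are known; see Bellec (2018). The new part is the lower bound for all $\Theta$-valued estimators, which needs no regularity of the entropy.

*Proof.* By Theorems 1.1 and 3.5, it suffices to evaluate $\Delta_n$ and $\omega_n$.

If $0<s<s_n$, then taking $f\in\Theta$ gives $\Delta_n\ge\sigma w(s)-s^2/2\ge s^2/2$.

Conversely, let $\sigma w(s)\le s^2$. Fix $f\in H$, and let $\theta_0=\Pi f$ be its projection on $\Theta$, so that $L_f(\theta)\ge\frac12\|\theta-\theta_0\|^2$. Let $S\ge0$ be the inner supremum in the definition of $w(s)$. By convexity of $\Theta$,
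$$\sup_\theta\{\sigma(\theta-\theta_0)\bullet W-L_f(\theta)\}\le\sup_{r\ge0}\Big\{\sigma S\max\Big(1,\frac rs\Big)-\frac{r^2}2\Big\}\le\sigma S+\frac{\sigma^2S^2}{2s^2}.$$
Let $\rho$ be the supremum of the norms $\|\theta-\theta_0\|$ occurring in $S$. Then $\mathrm{Var}\,S\le\rho^2$ by the Poincaré inequality, and $ES\ge\rho/\sqrt{2\pi}$. Hence $ES^2\le(1+2\pi)(ES)^2$, which gives $\Delta_f(1)\le5s^2$. We have shown that
$$s_n^2/2\le\Delta_n\le5s_n^2 .$$

Next, $\Phi(f)=\frac12\|f\|^2-\frac12\mathrm{dist}(f,\Theta)^2$ has the 1-Lipschitz gradient $\Pi f$. Its second difference with step $h$ is
$$\int_0^1\langle\Pi(f+uh)-\Pi(f-uh),h\rangle du\le\min\{\|h\|^2,D\|h\|\}.$$
For a lower bound, take a segment in $\Theta$ of length $l\le2t\sigma$. Let $f$ be its midpoint, and let $h$ be parallel to it with $\|h\|=t\sigma$. The second difference is then at least
$$\|h\|^2-(\|h\|-l/2)^2\ge l\|h\|/2 .$$
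Thus $\omega_n(t)\asymp\min\{t^2\sigma^2,Dt\sigma\}$. □

**Example: Smooth functions.** For $0<\gamma\le1$, let $\Theta_\gamma$ consist of the functions $\theta:[0,1]\to[-1,1]$ with $|\theta(t)-\theta(t')|\le|t-t'|^\gamma$. For $\gamma>1/2$, the entropy bound used in Section 5 of Nishiyama (1997) gives $s_n=O(n^{-\gamma/(2\gamma+1)})$. We claim that $R_n^*=\infty$ for $\gamma\le1/2$.

Let $\chi_{jl}$ be those members of an orthonormal system of compactly supported $C^1$ wavelets that are supported in $[0,1]$. There are at least $c2^j$ of them at each level $j\ge j_0$. For any signs, the function $2^{-j}\sum_l\pm\chi_{jl}$ has supremum norm $O(2^{-j/2})$ and Lipschitz constant $O(2^{j/2})$. Hence, for some $c'>0$ independent of $m$ and of the signs,
$$c'\sum_{j=j_0}^m2^{-j}\sum_l\pm\chi_{jl}\in\Theta_{1/2}\subset\Theta_\gamma .$$
Choosing the signs of $\chi_{jl}\bullet W$ shows that $w(1)\ge c''(m-j_0)$ for every $m$. Scaling towards $0$ gives $w(s)=\infty$ for all $s>0$, which proves the claim. When the signal is unrestricted, the condition $\gamma>1/2$ is therefore necessary for any $\Theta_\gamma$-valued estimator to have bounded regret.

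## Appendix: Proof of Theorem 1.1 (iii)

Let $\widehat f=(\widehat f_i)_{i\ge1}$ be any estimator of the coefficients $\langle f,e_i\rangle$. If $\alpha(\Theta)\subset H_k$, then the plug-in criterion $M_{\widehat f}$ is well defined. For $\widehat f_i=\int_0^1e_i\,dX$ it equals $M^n$. The following proposition therefore contains (iii).

**Proposition A.1** *Fix $n$, $\widehat f$ and $\kappa'<\kappa$. There exist $k$ and a criterion with $\alpha(\Theta)\subset H_k$ and $0<R_n^*<\infty$ such that every estimator with $M_{\widehat f}(\widetilde\theta)\ge\sup_\theta M_{\widehat f}(\theta)-\sigma$ has $R_n(\widetilde\theta)\ge\kappa'R_n^*$.*

*Proof.* By scaling we may take $\sigma=1$. We identify $f$ and $\widehat f$ with their first $k$ coordinates.

Put $b_k=\sqrt k-k^{1/4}$. Under the prior $N(0,kI)$ on $H_k$, the posterior is normal with covariance $\frac k{k+1}I$. A ball has the largest posterior mass when it is centered at the posterior mean. Hence the prior average of $P_f(\|\widehat f-f\|\le b_k+1)$ is at most
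$$P\big(\sqrt{k/(k+1)}\,\|\xi_k\|\le b_k+1\big),$$
which tends to zero. So there are $c_k\in H_k$ with $P_{c_k}(\|\widehat f-c_k\|>b_k+1)\to1$.

Let $\Theta$ consist of the origin and the unit sphere of $H_k$. Define $\alpha(\theta)=\theta$ and $\beta(0)=0$, and put $\beta(\theta)=-\langle\theta,c_k\rangle-b_k$ on the sphere. Then
$$\Phi(f)=(\|f-c_k\|-b_k)_+ .$$
This function is not affine, so $R_n^*>0$ by Lemma 3.3. On the event $\{\|\widehat f-c_k\|>b_k+1\}$, the estimator $\widetilde\theta$ lies on the sphere, where its regret at $f=c_k$ equals $b_k$. Thus $R_n(\widetilde\theta)\ge(1-o(1))\sqrt k$. It remains to prove that
$$\limsup_{k\to\infty}R_n^*/\sqrt k\le\tau-1.\tag{10}$$

By translation we may take $c_k=0$. Let $Y=f+\xi_k$ be the observed coordinates, and consider the estimator
$$\theta^\circ=\begin{cases}Y/\|Y\|,&\|Y\|>\tau^2\sqrt k,\\0,&\text{otherwise.}\end{cases}$$
The regret of $0$ is $(\|f\|-b_k)_+$, and that of a unit vector $\theta$ is $\max(\|f\|,b_k)-\langle\theta,f\rangle$. By passing to subsequences, it is enough to consider signals $f=f_k$ with $u_k=\|f_k\|/\sqrt k\to u\in[0,\infty]$.

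Suppose first that $u<\infty$. Then $L_f/\sqrt k$ is bounded, and in probability
$$\|Y\|^2/k\to1+u^2,\qquad\langle f,Y\rangle/k\to u^2 .$$
Recall that $\tau^4=1+\tau^2$. There are three cases.

- If $u<\tau$, then $\theta^\circ=0$ with probability tending to one, and $L_f(\theta^\circ)/\sqrt k\to(u-1)_+\le\tau-1$.
- If $u>\tau$, then $L_f(\theta^\circ)/\sqrt k$ tends to $q(u)=u-u^2/\sqrt{1+u^2}$. In terms of $x=u/\sqrt{1+u^2}$ we have $q=x\sqrt{(1-x)/(1+x)}$, which decreases for $x\ge\tau^{-2}$. Since $u=\tau$ corresponds to $x=\tau^{-1}$, we get $q(u)\le q(\tau)=\tau-1$.
- If $u=\tau$, then both possible values of $\theta^\circ$ give the limit $\tau-1$.

Suppose next that $u=\infty$. We have
$$\|f\|-\Big\langle f,\frac Y{\|Y\|}\Big\rangle=\frac{\|f\|}2\Big\|\frac f{\|f\|}-\frac Y{\|Y\|}\Big\|^2\le\frac{2\|\xi_k\|^2}{\|f\|}.$$
For large $k$ we also have $P_f(\theta^\circ=0)\le P(\|\xi_k\|\ge\|f\|/2)\le4/u_k^2$. Hence $E_fL_f(\theta^\circ)/\sqrt k\le6/u_k\to0$. This proves (10). □

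## References

[1] Abernethy, J., Agarwal, A., Bartlett, P.L. and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. arXiv:0903.5328.

[2] Bahadur, R.R. (1950). On a problem in the theory of k populations. *Ann. Math. Statist.* **21** 362-375.

[3] Bellec, P.C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745-780.

[4] Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields* **97** 113-150.

[5] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

[6] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340-2381.

[7] Chen, X., Guntuboyina, A. and Zhang, Y. (2017). A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. arXiv:1703.00542.

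[8] Jeulin, T. and Yor, M. (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités XXIV, Lecture Notes in Math.* **1426** 227-265.

[9] Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

[10] Lecué, G. and Mendelson, S. (2013). Learning subgaussian classes: upper and minimax bounds. arXiv:1305.4825.

[11] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer Verlag, Berlin.

[12] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

[13] Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

[14] Nishiyama, Y. (1997). A maximal inequality for continuous martingales and M-estimation in a Gaussian white noise model. Preprint, whose numbering we follow. Published in *Ann. Statist.* **27** (1999) 675-696.

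[15] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer Verlag, Berlin.

[16] Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems* **23**.
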